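\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The number and dimension of the factors in lifts\\ over cones with short chains of faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

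\begin{abstract}
Saunderson proved that a convex cone that is $k$-neighborly with respect to arbitrarily many extreme rays has no lift over a finite product of cones whose chains of nonempty faces have length at most $k+1$. He asked for strong lower bounds on the number of factors when such a lift exists. We study how far these bounds can go.

For fixed $k$, a cone that is $k$-neighborly with respect to $N$ rays needs $\Omega(\log N)$ factors. This replaces a hypergraph Ramsey number by a single exponential, and it is best possible. For polytopes, the least number of factors is a covering number determined by the face lattice, up to changing the permitted chain length by one. In particular, the perfect matching polytope of the complete graph on $n$ vertices has a lift over at most $n^4$ smooth cones. Such a lift cannot have small dimension. We prove that every exact lift of this polytope over arbitrary closed convex cones with chains of length at most $h+1$ has total dimension $\exp(\Omega((n/(h\log n))^{1/4}))$.
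\end{abstract}

\section{Introduction}

The feasible region of a conic program is usually presented as an affine slice of a product $K_1\times\cdots\times K_m$ of closed convex cones. The cost of such a presentation depends on how complicated the factors are, on their number, and on their total dimension. Auxiliary variables can reduce all three, and the following notion describes their use.

\begin{definition}[\cite{GPT13}]
Let $C$ and $K$ be finite-dimensional closed convex cones. A \emph{$K$-lift} of $C$ is a description $C=\pi(K\cap L)$, with $L$ a linear subspace and $\pi$ a linear map. A lift of a polytope $P$ means a lift of the cone generated by $P\times\{1\}$.
\end{definition}

Fawzi~\cite{Faw19} showed that the cone $\cS^3_+$ of $3\times3$ positive semidefinite matrices has no lift over second-order cones. Averkov~\cite{Ave19} found a neighborliness condition that excludes lifts over semidefinite blocks of any given order. Saunderson~\cite{Sau20} then showed that the argument uses just one feature of a factor $K$, namely
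\[
\ell(K)=\text{the largest number of members in a chain of nonempty faces of $K$}.
\]
This quantity is small for many cones~\cite[Section 2.2]{Sau20}.
\begin{itemize}
\item A pointed closed convex cone is \emph{smooth} if each nonzero proper face is a ray. These are exactly the pointed cones with $\ell(K)\le3$. No differentiability is implied, and the dimension is arbitrary.
\item We have $\ell(K)\le h+1$ if $K=\cS^h_+$, if $\dim K\le h$, or if $K$ is the hyperbolicity cone of a polynomial of degree at most $h$.
\end{itemize}

For $h\ge1$, let $m_h(C)$ be the least $m$ such that $C$ has a $K_1\times\cdots\times K_m$-lift with $\ell(K_i)\le h+1$ for all $i$. The results above give conditions under which $m_h(C)=\infty$. In~\cite[Section 5]{Sau20}, Saunderson observes that his proof gives only very weak bounds when $m_h(C)$ is finite, and asks for techniques that give stronger ones. This paper provides such techniques, along with constructions that show their limits.

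\subsection{Main results}

\subsubsection{Neighborly cones}

\begin{definition}[\cite{Ave19,Sau20}]
Let $C$ be a proper cone and let $V$ consist of generators of distinct extreme rays of $C$. Then $C$ is \emph{$k$-neighborly with respect to $V$} if, for each $T\in\binom Vk$, some $f_T\in C^*$ vanishes on $T$ and is positive on $V\setminus T$.
\end{definition}

If $m=m_k(C)$, then~\cite[Proposition 4.5]{Sau20} bounds $|V|$ by the Ramsey number $R_k(k+1;(k+1)^m)$ for $k$-uniform hypergraphs with $(k+1)^m$ colors. Already for $k=2$ this number exceeds $2^{3^m}$. Our first result replaces it by $k$ times the number of colors.

\begin{theorem}\label{thm:nb}
Let $1\le h\le k<N$ be integers.
\begin{enumerate}
\item[(a)] Suppose that a proper cone $C$ is $k$-neighborly with respect to a set of size $N$, and that $m=m_h(C)$ is finite. Then $N\le h(h+1)^m$. If $N\ge2k^2$, then also
\[
m\ \ge\ \frac1{128}\Big(\frac kh\Big)^2\frac{\log N}{\log 2k}.
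\]
\item[(b)] Some proper cone is $k$-neighborly with respect to a set of size $N$ and has an $(\cS^h_+)^m$-lift with $m\le200(k/h)^2\log N$.
\end{enumerate}
\end{theorem}

For fixed $k$, the best bound that follows from neighborliness therefore has order $\log N$, even in Averkov's semidefinite setting. The case $h=1$ is the problem of cover-free families. The classical bounds for that problem differ by the same factor $\log k$~\cite{DR82,Ruz94,Fur96}.

\subsubsection{Polytopes and zero patterns}

\begin{definition}
Let $A$ be a nonnegative matrix. A \emph{flat} of $A$ is the set of all rows that vanish on some given, possibly empty, set of columns. The \emph{height} of $A$ is the largest number of strict inclusions in a chain of flats.
\end{definition}

The slack matrix $S$ of a polytope $P$ has a row for each vertex and a column for each facet, and records the slack of the vertex in the facet inequality. Let $\mu_h(P)$ be the least number of $0/1$ matrices of height at most $h$ whose supports have union $\supp(S)$. This number depends only on the face lattice of $P$. A $0/1$ matrix of height one is supported on a rectangle, that is, a product of a row set and a column set. So $\mu_1(P)$ is the rectangle covering number~\cite{Yan91,FKPT13}.

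\begin{theorem}\label{thm:cover}
For every polytope $P$ of positive dimension and every $h\ge1$,
\[
m_{h+1}(P)\ \le\ \mu_h(P)\ \le\ m_h(P).
\]
The cones that give the first inequality can be taken pointed and semialgebraic.
\end{theorem}

Up to a shift of $h$ by one, Saunderson's question for polytopes is thus purely combinatorial. Moreover, no lower bound on $m_h(P)$ with $h\ge2$ can exceed the rectangle covering number.

\subsubsection{The perfect matching polytope}

For even $n\ge4$, let $P_n$ be the convex hull of the incidence vectors of the perfect matchings of the complete graph on $n$ vertices. Our last result shows that short chains can force a lift to be very large even when they do not force it to have many factors.

\begin{theorem}\label{thm:match}
There is an absolute constant $c>0$ such that the following hold for all even $n\ge4$.
\begin{enumerate}
\item[(a)] The polytope $P_n$ has a lift over a product of at most $n^4$ smooth cones.
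\item[(b)] Let $h\ge1$ and let $K_1,\dots,K_m$ be closed convex cones with $\ell(K_i)\le h+1$. If $P_n$ has a $K_1\times\cdots\times K_m$-lift, then
\[
\sum_{i=1}^m\dim K_i\ \ge\ \exp\Big(c\Big(\frac n{h\log n}\Big)^{1/4}\Big).
\]
\end{enumerate}
\end{theorem}

Rothvoss~\cite{Rot17} proved that linear lifts of $P_n$ have size $2^{\Omega(n)}$. A recent preprint~\cite{OAI26}, described in~\cite[Section 1.5]{PP26}, gives the same bound for semidefinite lifts. For those cones these results are stronger than (b). The point of (b) is that the cones are arbitrary apart from their chain length, and may be designed for $P_n$.

This freedom calls for a different argument. The linear and semidefinite bounds survive a small relaxation of the odd set inequalities~\cite{BP15,OAI26}. No such statement holds for smooth cones, since every polytope can be approximated arbitrarily well by one strictly convex body of the same dimension. Other related work includes the exponential lower bound of Fawzi and Parrilo~\cite{FP13} on the number of semidefinite blocks of fixed order for the cut polytope, and the counting bounds of~\cite{BPT25} for cones whose factorizations can be normalized.

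Several ideas in our proofs have precedents. Lemma~\ref{lem:tree} resembles the tree construction of Erd\H os and Rado~\cite{ER52}, and the step from it to the factor $(k/h)^2$ adapts the method of own subsets for cover-free families~\cite{Ruz94,Fur96}. Approximating a factorization by low-degree polynomials, and then extrapolating or applying a pseudo-expectation, follows~\cite{Raz03,CLRS16}. Lemma~\ref{lem:rect} is in the spirit of results on spread families~\cite{ALWZ21} and matching sunflowers~\cite{CGRSS25}, but we prove it directly.

\subsection{Notation}

A cone is \emph{proper} if it is closed, convex, pointed and full-dimensional. We regard the cone over a polytope as a proper cone in its span. The dual cone of $C$ is $C^*$. We write $[n]=\{1,\dots,n\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$, and $\binom Vk$ denotes the family of $k$-subsets of $V$. Logarithms are natural unless a base is shown.

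\subsection{Outline}

Section~\ref{sec:con} derives consequences of the main results, including Theorem~\ref{thm:match}(a). Section~\ref{sec:pre} collects tools. Sections~\ref{sec:nb}, \ref{sec:cover} and~\ref{sec:match} prove Theorems~\ref{thm:nb}, \ref{thm:cover} and~\ref{thm:match}(b), and are independent of each other. Section~\ref{sec:disc} lists what remains open.

\section{Consequences of the main results}\label{sec:con}

\subsection{Smooth cones and rectangle coverings}

\begin{corollary}\label{cor:smooth}
Let $P$ be a polytope with $N\ge2$ vertices, and let $m$ be the least number of factors in a lift of $P$ over smooth cones. Then
\[
\frac{\mu_1(P)}{2\lceil\log_2(N+2)\rceil}\ \le\ m\ \le\ \mu_1(P).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:cover} gives $\mu_2(P)\le m\le\mu_1(P)$. So it suffices to cover the support of a matrix with $N$ rows and height at most two by $2\lceil\log_2(N+2)\rceil$ rectangles contained in that support.

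Let $Z_0$ be the flat of zero rows, and let $Z_1,\dots,Z_a$ be the flats strictly between $Z_0$ and the set of all rows. Any two of these meet in $Z_0$, so $a\le N$. Give a nonzero row the label $j$ if it lies in $Z_j$, and the label $N+1$ if there is no such $j$. Give a nonzero column the label $j$ if its zero set is $Z_j$. The support consists of the labelled pairs with different labels. Each binary digit of the labels now supplies two rectangles.
\end{proof}

\subsection{Neighborly polytopes}

For $h\ge2$, the order $\log N$ is attained by every $k$-neighborly simplicial polytope of fixed dimension. Examples are the cyclic polytopes of dimension $2k$, with any choice of nodes.

\begin{corollary}
Let $2\le h\le k$, and let $P$ be a $k$-neighborly simplicial polytope of dimension $d$ with $N\ge2k^2$ vertices. Then
\[
\frac1{128}\Big(\frac kh\Big)^2\frac{\log N}{\log2k}\ \le\ m_h(P)\ \le\ \Big\lceil96\Big(\frac d{h-1}\Big)^2\log N\Big\rceil .
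\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:nb}(a). For the upper bound, apply Lemma~\ref{lem:sets} below to the vertex set $V$, with $(h-1,d)$ in place of $(h,k)$. Identify each facet $F$ with its $d$ vertices. Put $B_i(s,F)=1$ if $s\in X_i\setminus F$ and $|F\cap X_i|\le h-2$, and $B_i(s,F)=0$ otherwise. The supports of the $B_i$ have union $\supp(S)$. A flat of $B_i$ other than $V$ consists of $V\setminus X_i$ and at most $h-2$ further points. Hence $B_i$ has height at most $h-1$, and Theorem~\ref{thm:cover} applies.
\end{proof}

For $h=2$, the underlying estimate $\mu_1(P)=O(d^2\log N)$ is due to~\cite{FKPT13}.

\subsection{Formulations of matching}

\begin{proof}[Proof of Theorem~\ref{thm:match}(a)]
We use the rectangle covering of Yannakakis~\cite{Yan91}. By Edmonds' theorem~\cite{Edm65}, each facet of $P_n$ is given by an inequality $x_e\ge0$ or $x(\delta(U))\ge1$. Here $|U|$ is odd and $\delta(U)$ is the set of edges with exactly one end in $U$. One rectangle handles each inequality of the first kind. A matching $M$ has positive slack in an inequality of the second kind exactly when $M\cap\delta(U)$ contains two edges, and each pair of edges defines a rectangle. So $\mu_1(P_n)\le n^4$, and Corollary~\ref{cor:smooth} applies.
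\end{proof}

Theorem~\ref{thm:match}(b) shows that a lift of $P_n$ of polynomial total dimension must have a factor with $\ell(K_i)=\Omega(n/\log^5n)$. For fixed $\varepsilon\in(0,1)$, it gives a bound $\exp(n^{\Omega(\varepsilon)})$ for any mixture of smooth cones, cones of dimension at most $n^{1-\varepsilon}$, and hyperbolicity cones of degree at most $n^{1-\varepsilon}$. Some restriction on $h$ is necessary, because the cone over $P_n$ has dimension and chain length less than $n^2$.

\section{Technical preliminaries}\label{sec:pre}

\subsection{From lifts to matrices of small height}

We use the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT13} in the following form~\cite[Theorem 3.3 and the proof of Lemma 3.4]{Sau20}. If a proper cone $C$ has a $K_1\times\cdots\times K_m$-lift, then there are nonempty faces $F_i$ of $K_i$ and maps $b_i:C\to F_i$ and $a_i:C^*\to F_i^*$ such that $\langle x,y\rangle=\sum_i\langle b_i(x),a_i(y)\rangle$ on $C\times C^*$.

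\begin{lemma}\label{lem:fact}
Suppose that a proper cone $C$ has a $K_1\times\cdots\times K_m$-lift. Let $X\subseteq C$ and $Y\subseteq C^*$ be finite. Then the matrix $(\langle x,y\rangle)_{x\in X,y\in Y}$ is a sum $S_1+\cdots+S_m$ of nonnegative matrices, where $S_i$ has rank at most $\dim K_i$ and height at most $\ell(K_i)-1$.
\end{lemma}

\begin{proof}
Put $S_i(x,y)=\langle b_i(x),a_i(y)\rangle$. Only the height needs an argument. For a flat $Z$ of $S_i$, let $\Phi(Z)$ be the set of points of $F_i$ that are orthogonal to $a_i(y)$ for every column $y$ of $S_i$ vanishing on $Z$. This is a nonempty face of $K_i$. The map $\Phi$ preserves inclusion. It is injective because $Z=\{x\in X:b_i(x)\in\Phi(Z)\}$.
\end{proof}

\begin{lemma}\label{lem:types}
The rows of a nonnegative matrix with $q$ columns and height at most $h$ have at most $(q+1)^h$ distinct supports.
\end{lemma}

\begin{proof}
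Impose the columns defining a flat one at a time, and discard those that remove no row. At most $h$ columns remain, so there are at most $(q+1)^h$ flats. The columns vanishing at a row are exactly those vanishing on the smallest flat containing it. That flat therefore determines the support of the row.
\end{proof}

\subsection{A set system}

\begin{lemma}\label{lem:sets}
Let $1\le h\le k$, let $|V|=N\ge2$, and let $m=\lceil96(k/h)^2\log N\rceil$. There are sets $X_1,\dots,X_m\subseteq V$ with the following property. Whenever $T\subseteq V$, $|T|\le k$ and $s\in V\setminus T$, some $X_i$ contains $s$ and at most $h-1$ points of $T$.
\end{lemma}

\begin{proof}
Put each point in each set independently with probability $p=h/(4k)$. Then $p\le1/4$ and $p^2m\ge6\log N$. By the Chernoff bounds, a given point lies in at most $pm/2$ sets with probability at most $e^{-pm/8}\le N^{-3}$. A given pair lies in at least $2p^2m$ sets with probability at most $e^{-p^2m/3}\le N^{-2}$. So for some outcome none of these events occurs. For that outcome,
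\[
\sum_{i:\,s\in X_i}|T\cap X_i|\le2kp^2m=hpm/2<h\,|\{i:s\in X_i\}|.\qedhere
\]
\end{proof}

\subsection{Functions on subsets of a fixed size}\label{sec:slice}

Let $t\le n/2$. Give the real functions on $\binom{[n]}t$ the inner product defined by the uniform probability measure. Write $x_v(U)=1$ if $v\in U$ and $x_v(U)=0$ otherwise. We need the following standard facts; see, for example,~\cite{Fil16}. The space of functions is an orthogonal sum $V_0\oplus\cdots\oplus V_t$ of pairwise nonisomorphic irreducible representations of the symmetric group on $[n]$. The subspace $V_0\oplus\cdots\oplus V_d$ consists of the polynomials of degree at most $d$ in the $x_v$. The space $V_k$ contains the nonzero function
\[
\chi_k=(x_1-x_2)(x_3-x_4)\cdots(x_{2k-1}-x_{2k}).
\]
By Schur's lemma, a quadratic form invariant under the symmetric group has the form $g\mapsto\sum_k\lambda_k\|g_k\|^2$, where $g_k$ is the component of $g$ in $V_k$.

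\section{Neighborliness without Ramsey numbers: proof of Theorem~\ref{thm:nb}}\label{sec:nb}

Let $C$ be $k$-neighborly with respect to $V$, where $|V|=N>k$, and let $m=m_h(C)$. Apply Lemma~\ref{lem:fact} with rows $V$ and columns $f_T$. For $T\subseteq V$, let $\cl_i(T)$ be the smallest flat of $S_i$ containing $T$. Then
\begin{equation}\label{eq:sep}
\bigcap_{i=1}^m\cl_i(T)=T\qquad\text{whenever }|T|\le k.
\end{equation}
Indeed, given $s\notin T$, extend $T$ to a $k$-set $T'$ that avoids $s$. The column $f_{T'}$ of every $S_i$ vanishes on $T$, and for some $i$ it is positive at $s$.

For nonempty $I\subseteq[m]$, call $s\in V$ \emph{$I$-exceptional} if there is no $T\subseteq V\setminus\{s\}$ with $|T|\le h$ and $s\in\bigcap_{i\in I}\cl_i(T)$.

\begin{lemma}\label{lem:tree}
At most $h(h+1)^{|I|}$ points are $I$-exceptional.
\end{lemma}

\begin{proof}
Order $V$. For $j=0,1,\dots$ and all $s\in V$, define recursively
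\begin{align*}
A_j(s)&=\{i\in I: s\in\cl_i(\{t_1(s),\dots,t_j(s)\})\},\\
t_{j+1}(s)&=\text{the first $t\in V$ with }(A_0(t),\dots,A_j(t))=(A_0(s),\dots,A_j(s)).
\end{align*}
The points $s$ and $t_{j+1}(s)$ have the same $t_1,\dots,t_j$ and the same $A_j$. Hence $t_{j+1}(s)$ lies outside $\cl_i(\{t_1(s),\dots,t_j(s)\})$ for every $i\in I\setminus A_j(s)$.

The sets $A_j(s)$ increase with $j$. If some $i\in I$ were missing from $A_h(s)$, we would therefore have
\[
\cl_i(\emptyset)\subsetneq\cl_i(\{t_1(s)\})\subsetneq\cdots\subsetneq\cl_i(\{t_1(s),\dots,t_h(s)\})\subsetneq V.
\]
This is impossible, since $S_i$ has height at most $h$. So $A_h(s)=I$, and $s$ can be exceptional only if $s=t_j(s)$ for some $j\le h$. Finally, $t_j(s)$ is determined by the chain $A_0(s)\subseteq\cdots\subseteq A_{j-1}(s)$, so it takes at most $(j+1)^{|I|}$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nb}(a)]
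By~\eqref{eq:sep}, every point is $[m]$-exceptional. Hence $N\le h(h+1)^m\le(2k)^{2m}$. This proves the first assertion, and also the second when $k<2h$.

Now assume $k\ge2h$ and $N\ge2k^2$. Put $q=\lfloor k/(2h)\rfloor$, so that $q\ge k/(4h)$. Let $s_1,s_2,\dots$ be independent uniform points of $V$, and fix $i$. The probabilities $\Pr[s_{j+1}\notin\cl_i(\{s_1,\dots,s_j\})]$ are nonincreasing in $j$. Their sum is at most $h$, because the closure grows at most $h$ times. So the probability with $j=qh$ is at most $1/q$. Summing over $i$, we find a set $T_0$ with $|T_0|\le qh$ for which
\[
B(s)=\{i:s\notin\cl_i(T_0)\}
\]
has average size at most $m/q$. At least $(N-k)/2$ points $s\notin T_0$ then have $|B(s)|\le2m/q$.

For such an $s$, split $B(s)$ into at most $q$ nonempty parts of size at most $u=\lceil2m/q^2\rceil$. The point $s$ is exceptional for one of the parts. Otherwise, adding at most $h$ points to $T_0$ for each part would give a set of size at most $2qh\le k$ that violates~\eqref{eq:sep}. By Lemma~\ref{lem:tree},
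\[
\frac{N-k}2\le h\sum_{j=1}^u\binom mj(h+1)^j.
\]
If $2m\le q^2$, then $u=1$ and $N\le k+q^2h(h+1)\le k+k^2/2$, contrary to our assumption. So $2m>q^2$ and $u\le4m/q^2$. The right side above is at most
\[
h\big(q^2(h+1)\big)^u(1+q^{-2})^m\le h\big(2q^2(h+1)\big)^u\le k^{2u}.
\]
Thus $N\le k+2k^{2u}\le(2k)^{2u}$, and $\log N\le8mq^{-2}\log2k\le128m(h/k)^2\log 2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nb}(b)]
Take $X_1,\dots,X_m\subseteq[N]$ from Lemma~\ref{lem:sets}, and let
\[
C=\{(\lambda,Z_1,\dots,Z_m): Z_i\in\cS^h_+\text{ and }\tr Z_i\le\lambda\text{ for all }i\}.
\]
This cone is proper. Writing $\lambda=\tr(Z_i+Z_i')$ with $Z_i'\in\cS^h_+$ gives an $(\cS^h_+)^{2m}$-lift, and $2m\le200(k/h)^2\log N$.

For $s\in[N]$, let $v_s$ be the unit vector in the direction $(1,s,\dots,s^{h-1})$. Any $h$ of these vectors are linearly independent. Let $x_s\in C$ have $\lambda=1$, with $Z_i=v_sv_s^{\mathsf T}$ if $s\in X_i$ and $Z_i=0$ otherwise. Each such $Z_i$ is an extreme point of $\{Z\in\cS^h_+:\tr Z\le1\}$, so $x_s$ generates an extreme ray.

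For $T\in\binom{[N]}k$, let $\Pi_i$ be the orthogonal projector onto $\{v_t:t\in T\cap X_i\}^\perp$. Then $f_T=(0,\Pi_1,\dots,\Pi_m)$ lies in $C^*$ and vanishes at $x_t$ for $t\in T$. If $s\notin T$, Lemma~\ref{lem:sets} gives an $i$ with $s\in X_i$ and $\Pi_iv_s\ne0$, so $f_T$ is positive at $x_s$. In particular the $N$ rays are distinct.
\end{proof}

\section{Rounding away faces: proof of Theorem~\ref{thm:cover}}\label{sec:cover}

The cone generated by the rows of a matrix can have long chains of faces even when the matrix has small height. We enlarge this cone inside the orthant, so that the faces not forced by zero entries become rays.

\begin{proposition}\label{prop:round}
Let $A$ be a nonzero nonnegative matrix with $q$ columns and height at most $h$. There is a closed convex semialgebraic cone $K\subseteq\RR^q_+$ that contains the rows of $A$ and has $\ell(K)\le h+2$.
\end{proposition}

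\begin{proof}
For nonempty $J\subseteq[q]$, let $\Delta_J$ be the simplex of nonnegative vectors with coordinate sum one and support contained in $J$. Scale the nonzero rows of $A$ to lie in $\Delta_{[q]}$.

Let $\cL$ be the family of nonempty unions of row supports. A member $J$ of $\cL$ determines the flat of rows supported in $J$. This assignment is injective and preserves inclusion, and each of these flats strictly contains the flat of zero rows. So chains in $\cL$ have at most $h$ members. Let $\rho(J)$ be the largest number of members of a chain in $\cL$ with top $J$.

By induction on $\rho(J)$, we construct compact convex semialgebraic sets $B_J\subseteq\Delta_J$, for $J\in\cL$, such that:
\begin{enumerate}
\item[(i)] $B_J$ contains the rows with support $J$, and contains $B_I$ whenever $I\in\cL$ and $I\subsetneq J$;
\item[(ii)] each $w\in B_J$ satisfies $\supp(w)\in\cL$ and $w\in B_{\supp(w)}$;
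\item[(iii)] each chain of nonempty faces of $B_J$ has at most $\rho(J)+1$ members.
\end{enumerate}
Let $Q_J$ be the convex hull of the rows and sets listed in (i). It is nonempty and compact. Define
\[
g(w)=\dist(w,Q_J)-\prod_{j\in J}w_j^{1/(2|J|)},\qquad B_J=\{w\in\Delta_J:g(w)\le0\}.
\]
The exponents are positive and sum to $1/2$. So $g$ is continuous and convex on $\Delta_J$, and strictly convex on its relative interior. Thus $B_J$ is compact, convex and semialgebraic, and (i) holds.

For (ii), let $w\in B_J$ have support $I\ne J$. The product vanishes at $w$, so $w\in Q_J$. By induction, $w$ is a convex combination, with positive weights, of points $w'$ with $\supp(w')\in\cL$ and $w'\in B_{\supp(w')}$. The union of their supports is $I$. Hence $I\in\cL$, and $w\in B_I$ by (i).

For (iii), let $F\ne B_J$ be a nonempty face of $B_J$. Take $w$ in the relative interior of $F$, and put $I=\supp(w)$. If $I\ne J$, then $F\subseteq B_J\cap\Delta_I=B_I$ by (i) and (ii). So $F$ is a face of $B_I$, and a chain with top $F$ has at most $\rho(I)+1\le\rho(J)$ members. If $I=J$, then $g(w)=0$, since otherwise $w$ would lie in the relative interior of $B_J$. By strict convexity, $w$ is not the midpoint of two distinct nearby points of $B_J$. So $F=\{w\}$, and a chain with top $F$ has one member. In both cases, adding $B_J$ gives at most $\rho(J)+1$ members.

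Finally, let $K$ be the cone generated by $B_J$, where $J$ is the largest member of $\cL$. Its nonempty faces are $\{0\}$ and the cones over the nonempty faces of $B_J$. Hence $\ell(K)\le h+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Height depends only on the support of a matrix, so Lemma~\ref{lem:fact} gives $\mu_h(P)\le m_h(P)$.

For the other inequality, let $E_1,\dots,E_m$ be nonzero $0/1$ matrices of height at most $h$ whose supports have union $\supp(S)$. Divide each positive entry of $S$ equally among the $E_i$ that cover it. This gives $S=A_1+\cdots+A_m$, with $A_i$ nonnegative and $\supp(A_i)=\supp(E_i)$. Let $K_i\subseteq\RR^q_+$ be the cone obtained from $A_i$ by Proposition~\ref{prop:round}.

Let $W$ be the row space of $S$. Taking slacks identifies the cone over $P$ with $W\cap\RR^q_+$, and this cone is generated by the rows of $S$. Each row of $S$ lies in $K_1+\cdots+K_m\subseteq\RR^q_+$. Therefore
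\[
W\cap\RR^q_+=\{y_1+\cdots+y_m:\ y_i\in K_i,\ y_1+\cdots+y_m\in W\},
\]
which is the required lift.
\end{proof}

\section{The dimension bound: proof of Theorem~\ref{thm:match}(b)}\label{sec:match}

We use only the odd sets of one small size $t$. The relevant slacks are
\[
S(M,U)=|M\cap\delta(U)|-1,
\]
where $M$ is a perfect matching on $[n]$ and $U\in\binom{[n]}t$. The set $z=M\cap\delta(U)$ has odd size. If it could be empty, the slack would be $-1$.

Write $S=\sum_iS_i$ as in Lemma~\ref{lem:fact}. For a typical $M$, we average each $S_i$ over the sets $U$ with a given $z$, and extrapolate to $z=\emptyset$. Small height makes the average vanish on all odd subsets of some set $Y\subseteq M$. Small rank makes it close to a polynomial of low degree in $z$. Together these facts force each extrapolated value to be close to zero, although the values sum to $-1$.

Throughout this section $d\ge2$ is an integer, and
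\begin{equation}\label{eq:par}
\nu=n/2,\qquad D=5d,\qquad t=1000d+1,\qquad R=\Big\lfloor\frac\nu{2tD^2}\Big\rfloor,\qquad n\ge256t^2.
\end{equation}

\subsection{Rectangles with no tight pair}

Let $\cU\subseteq\binom{[n]}t$ and let $M$ be a perfect matching. Call $Y\subseteq M$ \emph{$\cU$-free} if no $U\in\cU$ has $M\cap\delta(U)\subseteq Y$.

\begin{lemma}\label{lem:rect}
Fix $\cU\subseteq\binom{[n]}t$. Let $\cF$ be the set of perfect matchings $M$ such that $|M\cap\delta(U)|\ge3$ for all $U\in\cU$, and fewer than half of the sets in $\binom MD$ are $\cU$-free. A uniform perfect matching lies in $\cF$ with probability at most $2000e^{-R/2000}$.
\end{lemma}

\begin{proof}
We may assume $R\ge1$. Put $b=D^2$ and $L=Rb$, so that $2L\le\nu/t$. Let
\[
\pi=(u_1,v_1,\dots,u_\nu,v_\nu)
\]
be a uniform ordering of $[n]$, and let $M(\pi)=\{u_1v_1,\dots,u_\nu v_\nu\}$. For $l\in[L]$, \emph{block $l$} is the set $\{u_{2l-1},v_{2l-1},u_{2l},v_{2l}\}$. Divide the block indices into $R$ fixed groups of size $b$.

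Let $\xi\in\{0,1\}^L$ be uniform and independent of $\pi$. Obtain $\pi^\xi$ from $\pi$ by interchanging $v_{2l-1}$ and $u_{2l}$ whenever $\xi_l=1$. In such a block, $M(\pi^\xi)$ has the edges $u_{2l-1}u_{2l}$ and $v_{2l-1}v_{2l}$.

Say that a group \emph{succeeds} if some $U\in\cU$ is disjoint from all blocks outside the group and has $|M(\pi^\xi)\cap\delta(U)|=1$. Given $\pi$, the $R$ success events depend on disjoint sets of coordinates of $\xi$, so they are independent. Let $\sigma(\pi)$ be the sum of their conditional probabilities.

The ordering $\pi^\xi$ is uniform. It has the same blocks as $\pi$ and gives rise to the same $2^L$ orderings, so $\sigma(\pi^\xi)=\sigma(\pi)$. If $M(\pi^\xi)\in\cF$, then no group succeeds. Therefore
\begin{equation}\label{eq:cube}
\Pr\Big[M(\pi)\in\cF,\ \sigma(\pi)\ge\tfrac R{2000}\Big]
=\Pr\Big[M(\pi^\xi)\in\cF,\ \sigma(\pi)\ge\tfrac R{2000}\Big]\le e^{-R/2000}.
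\end{equation}

\medskip\noindent\textbf{Claim.} \emph{For each $M\in\cF$, conditionally on $M(\pi)=M$, each group succeeds with probability at least $1/1000$.}

\medskip
Since $\sigma\le R$, the claim gives $\Pr[\sigma(\pi)\ge R/2000\mid M(\pi)=M]\ge1/2000$ for $M\in\cF$. Together with~\eqref{eq:cube}, this proves the lemma.

We prove the claim by the second moment method. Fix $M\in\cF$ and a group $G$. Now $\pi$ is a uniform ordering and orientation of the edges of $M$.

\emph{A random repair.} Choose $Y$ uniformly among the sets in $\binom MD$ that are not $\cU$-free. Let $U\in\cU$ be a witness, fixed in advance for each $Y$. Let $H$ be the set of ends in $U$ of the edges of $M\cap\delta(U)$. The vertices of $H$ lie on distinct edges of $Y$, and $|H|=2s+1$ with $s\ge1$. Let $\tau$ be a uniform set of $s$ disjoint pairs in $H$. Primes will denote an independent copy of this experiment.

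For $j\ge1$ we have
\begin{equation}\label{eq:overlap}
\EE\binom{|\tau\cap\tau'|}j\le\frac{4(D/\nu)^{2j}}{2^jj!}.
\end{equation}
To see this, restrict to the event $s\le s'$, which by symmetry loses a factor of at most two. Fix $\tau$ and one of the $\binom sj$ choices of $j$ of its pairs. If these pairs lie in $\tau'$, then $Y'$ contains $2j$ specified edges of $M$. This has probability at most $2(D/\nu)^{2j}$, since more than half of the $D$-sets are not free. Given $Y'$ with $s'\ge s$, the probability that $\tau'$ contains the $j$ pairs is at most
\[
\frac1{(2s'+1)(2s'-1)\cdots(2s'-2j+3)}\le\frac1{2^j(s)_j}.
\]
Multiplying these bounds gives~\eqref{eq:overlap}. With $\beta=D^2/(4\nu^2)$, it follows that
\begin{equation}\label{eq:mgf}
\EE\,\beta^{-|\tau\cap\tau'|}\le\sum_{j\ge0}\beta^{-j}\,\EE\binom{|\tau\cap\tau'|}j\le1+4(e^2-1)<27.
\end{equation}

\emph{Realizing a repair.} For any set $\tau$ of $s\le D$ pairs, let $\cE(\tau)$ be the event that each pair equals $\{u_{2l-1},u_{2l}\}$ for some $l\in G$ with $\xi_l=1$. This event is impossible unless the pairs meet $2s$ distinct edges of $M$. In that case its probability is
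\[
\beta_s=(b)_s\cdot2^s\cdot\frac1{4^s(\nu)_{2s}}\cdot2^{-s}=\frac{(b)_s}{4^s(\nu)_{2s}}.
\]
The four factors account for the choice of blocks, the order within each pair, the positions and orientations of the edges, and the bits $\xi_l$. Since $b=D^2$ and $\nu\ge4D^2$, both $(b)_s/b^s$ and $(\nu)_{2s}/\nu^{2s}$ lie in $[1/2,1]$. Hence $\beta^s/2\le\beta_s\le2\beta^s$.

For $(U,\tau)$ from our experiment, let $\cE^*(U,\tau)$ be the event that $\cE(\tau)$ holds and none of the other $L-s$ blocks meets $U$. Apart from the $2s$ edges meeting $\tau$, at most $t/2$ edges of $M$ meet $U$. Given $\cE(\tau)$, each of them lies in a block with probability $(2L-2s)/(\nu-2s)\le1/t$. So $\Pr[\cE^*(U,\tau)]\ge\beta_s/2$.

On $\cE^*(U,\tau)$, the only edge of $M(\pi^\xi)$ in $\delta(U)$ is the one at the vertex of $H$ missed by $\tau$. Hence $G$ succeeds.

\emph{The second moment.} Consider the function of $(\pi,\xi)$ given by $X=\EE_{U,\tau}[\mathbf 1_{\cE^*(U,\tau)}/\beta_s]$. We have $\EE X\ge1/2$. Since $|\tau\cup\tau'|\le D$, \eqref{eq:mgf} gives
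\[
\EE X^2\le\EE_{\tau,\tau'}\frac{\Pr[\cE(\tau\cup\tau')]}{\beta_s\beta_{s'}}\le8\,\EE\,\beta^{-|\tau\cap\tau'|}\le216.
\]
Thus $\Pr[X>0]\ge(\EE X)^2/\EE X^2\ge1/864$, and the claim follows.
\end{proof}

\subsection{Averages with prescribed crossing edges}

Let $z\subseteq M$ have odd size $w\le D$. For a function $g$ on $\binom{[n]}t$, let $\overline g(M,z)$ be the mean of $g$ over the sets $U$ with $M\cap\delta(U)=z$. A uniform such $U$ contains a random end of each edge of $z$, together with both ends of $(t-w)/2$ random edges of $M\setminus z$.

We first show that this averaging nearly annihilates functions of high degree.

\begin{lemma}\label{lem:high}
Fix an odd $w\le D$, and let $(M,z)$ be uniform subject to $|z|=w$. If $g\in V_{d+1}\oplus\cdots\oplus V_t$, then $\EE\,\overline g(M,z)^2\le2\cdot64^{-d}\|g\|^2$.
\end{lemma}

\begin{proof}
Given $(M,z)$, draw $U$ and $U'$ independently as above. Then $\EE\,\overline g(M,z)^2=\EE\,g(U)g(U')$. The law of $(U,U')$ is invariant under permutations of $[n]$. By Section~\ref{sec:slice}, it suffices to bound the coefficients $\lambda_k$ of this quadratic form for $k>d$. Since $\chi_k$ takes values in $\{0,\pm1\}$,
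\[
\lambda_k\le\Pr[\chi_k(U')\ne0\mid\chi_k(U)\ne0].
\]

By invariance, $J=|U\cap U'|$ is independent of $U$. Given $U$ and $J$, the set $U'$ consists of a uniform $J$-subset of $U$ and an independent uniform $(t-J)$-subset of its complement. Suppose $\chi_k(U)\ne0$. Then each of the pairs $\{1,2\},\dots,\{2d-1,2d\}$ has exactly one vertex in $U$. For $\chi_k(U')\ne0$, the set $U'$ must meet all these pairs. A union bound over the choice of one vertex from each pair bounds the conditional probability of this by
\[
\Big(\frac Jt+\frac t{n-t}\Big)^d.
\]
By~\eqref{eq:par}, this is at most $64^{-d}$ when $J\le7d$.

If $J>7d$, then $U$ and $U'$ share at least $d$ edges of $M\setminus z$. Each contains at most $t/2$ of these $\nu-w\ge n/4$ edges. So $\Pr[J>7d]\le(t/2)^d(2t/n)^d\le256^{-d}$. Adding the two bounds proves the lemma.
\end{proof}

Functions of low degree average to polynomials, once a denominator is cleared. We identify subsets of $M$ with points of $\{0,1\}^M$. Put
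\[
\omega(w)=(\nu-w)_d/(\nu)_d.
\]
This polynomial has degree $d$. It satisfies $\omega(0)=1$, and $0\le\omega(w)\le1$ for $0\le w\le D$.

\begin{lemma}\label{lem:low}
Let $g\in V_0\oplus\cdots\oplus V_d$ and let $M$ be a perfect matching. There is a polynomial $p$ of degree at most $2d$ on $\{0,1\}^M$ such that $p(z)=\omega(|z|)\,\overline g(M,z)$ for every $z$ of odd size at most $D$.
\end{lemma}

\begin{proof}
It suffices to treat $g=\prod_{v\in I}x_v$ with $|I|\le d$. Let $E$ be the set of edges of $M$ meeting $I$. Put $w=|z|$ and $j=|E\setminus z|$. Let $\theta=0$ if some edge of $z$ has both ends in $I$, and $\theta=2^{-|z\cap E|}$ otherwise. Then $\overline g(M,z)=\theta\,((t-w)/2)_j/(\nu-w)_j$, so
\[
\omega(w)\,\overline g(M,z)=\frac\theta{(\nu)_d}\,\big((t-w)/2\big)_j\,(\nu-w-j)_{d-j}.
\]
Once $z\cap E$ is fixed, so are $\theta$ and $j$, and the right side is a polynomial of degree at most $d$ in $w=\sum_ez_e$. Multiply it by the indicator of that value of $z\cap E$, which has degree $|E|\le d$, and sum over the possible values.
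\end{proof}

\begin{lemma}\label{lem:extrap}
Let $p$ be a polynomial of degree at most $2d$ on $\{0,1\}^M$, and let $Y\in\binom MD$. Then
\[
p(\emptyset)^2\le\sum_{z\subseteq Y,\ |z|\text{ odd}}p(z)^2.
\]
\end{lemma}

\begin{proof}
The degree of $p^2$ is less than $D$, so $\sum_{z\subseteq Y}(-1)^{|z|}p(z)^2=0$. The sum over the odd sets thus equals the sum over the even sets, and $p(\emptyset)^2$ is one term of the latter.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}(b)]
Put $r_i=\dim K_i$ and $r=\sum_ir_i$. After discarding factors of dimension zero, we have $m\le r$. Let
\[
d=\Big\lfloor10^{-3}\Big(\frac n{h\log n}\Big)^{1/4}\Big\rfloor.
\]
Since $r\ge2$, by decreasing $c$ we may assume that $d$ exceeds any given absolute constant. We have $n\ge10^{12}d^4h\log n$ and $t\le1001d$. So the inequality in~\eqref{eq:par} holds, and $R\ge4000\,ht\log n$.

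By Lemma~\ref{lem:fact}, $S=\sum_iS_i$, where $S_i$ is nonnegative, has rank at most $r_i$, and has height at most $h$. In particular $0\le S_i\le S\le t$ entrywise.

\emph{Using the height.} Let $\cU_i(M)$ be the support of row $M$ of $S_i$. Every $U\in\cU_i(M)$ has $|M\cap\delta(U)|\ge3$. Call $M$ \emph{good} if, for each $i$, at least half of the sets in $\binom MD$ are $\cU_i(M)$-free. By Lemma~\ref{lem:types}, for each $i$ the family $\cU_i(M)$ takes at most $(\binom nt+1)^h\le n^{th}$ values. Apply Lemma~\ref{lem:rect} to each value. For uniform $M$, this gives
\begin{equation}\label{eq:bad}
\Pr[M\text{ is not good}]\le m\,n^{th}\cdot2000\,n^{-2th}\le r2^{-d}.
\end{equation}

\emph{Extrapolating.} Write $S_i(M,\cdot)=g_{i,M}+e_{i,M}$, where $g_{i,M}$ is the orthogonal projection onto $V_0\oplus\cdots\oplus V_d$. Let $p_{i,M}$ be the polynomial that Lemma~\ref{lem:low} gives for $g_{i,M}$ and $M$. The function $S(M,\cdot)$ is quadratic in the $x_v$, so $\sum_ig_{i,M}=S(M,\cdot)$. Hence the polynomial
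\[
\sum_ip_{i,M}(z)-\omega(|z|)(|z|-1)
\]
has degree at most $2d$ and vanishes at all $z$ of odd size at most $D$. By Lemma~\ref{lem:extrap} it vanishes at $\emptyset$, that is,
\begin{equation}\label{eq:minus}
\sum_{i=1}^mp_{i,M}(\emptyset)=-1.
\end{equation}

Suppose that $Y\in\binom MD$ is $\cU_i(M)$-free, and that $z\subseteq Y$ has odd size. Then $S_i(M,U)=0$ whenever $M\cap\delta(U)=z$. So $p_{i,M}(z)=-\omega(|z|)\,\overline{e_{i,M}}(M,z)$. Lemma~\ref{lem:extrap} now gives
\[
p_{i,M}(\emptyset)^2\le Q_i(M,Y):=\sum_{z\subseteq Y,\ |z|\text{ odd}}\overline{e_{i,M}}(M,z)^2.
\]
If $M$ is good, then for each $i$ this holds for at least half of all $Y\in\binom MD$. By~\eqref{eq:minus} and the Cauchy--Schwarz inequality, every good $M$ satisfies
\begin{equation}\label{eq:good}
1\le m\sum_ip_{i,M}(\emptyset)^2\le2m\sum_i\EE_YQ_i(M,Y).
\end{equation}

\emph{Using the rank.} For fixed $i$, the functions $e_{i,M}$ span a subspace of $V_{d+1}\oplus\cdots\oplus V_t$ of dimension at most $r_i$. Let $(\phi_j)$ be an orthonormal basis of this subspace. Since $\|e_{i,M}\|\le t$, we have
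\[
\overline{e_{i,M}}(M,z)^2\le t^2\sum_j\overline{\phi_j}(M,z)^2.
\]
The $\phi_j$ do not depend on $M$, so Lemma~\ref{lem:high} applies to them. As $Y$ has $2^{D-1}$ odd subsets,
\[
\EE_{M,Y}Q_i(M,Y)\le2^{D-1}\cdot t^2r_i\cdot2\cdot64^{-d}=t^2r_i2^{-d}.
\]
By~\eqref{eq:good}, $\Pr[M\text{ is good}]\le2r^2t^22^{-d}$. Adding~\eqref{eq:bad} gives $1\le3r^2t^22^{-d}$. For large $d$ we conclude that $r\ge2^{d/2}/(2t)\ge2^{d/4}$, as required.
\end{proof}

\section{Discussion}\label{sec:disc}

For a polytope, the number of factors with short chains of faces is governed by the zero pattern of the slack matrix. The matching polytope shows that this number can be polynomial while the total dimension is $\exp(n^{\Omega(1)})$. It also shows that the shift in Theorem~\ref{thm:cover} cannot be removed for $h=1$, since $\mu_1(P_n)\le n^4$ and $m_1(P_n)=2^{\Omega(n)}$ by~\cite{Rot17}.

Several quantitative questions remain. For $h=k$, the two parts of Theorem~\ref{thm:nb} differ by a factor $\log k$, and we do not know whether $N\le k\,2^{O(m)}$ always holds with an absolute constant in the exponent. We have no reason to believe that the exponent $1/4$ in Theorem~\ref{thm:match}(b) is optimal, and it is natural to ask whether lifts over smooth cones need total dimension $2^{\Omega(n)}$. Finally, the shortest chain length that allows a lift of $P_n$ of polynomial total dimension lies between $\Omega(n/\log^5n)$ and $O(n^2)$. We do not know where in this range it falls.

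\end{document}
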